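\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}

\title{Nonexistence of Closed Form Likelihoods\\ for Robust Regression with Dispersed Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The standard likelihoods for under-dispersed counts either truncate the support or must be evaluated numerically, and this has motivated regression methods based on moments alone. We prove that the difficulty cannot be avoided by a likelihood that stays consistent when only its moments are correctly specified. Closed form is understood broadly: any finite formula built from algebraic functions, exponentials, integrals and solutions of linear differential equations is allowed. First, no count likelihood with full support that is robust for both the mean and the dispersion has a closed form, on any open set of parameter values. Thus the Gaussian pseudo-likelihood has no explicit counterpart on the natural numbers. Second, we classify the closed form likelihoods that are robust for the mean alone, have unbounded means, and have variance at most proportional to the mean. They are the exponential families generated by a polynomial times the exponential of a polynomial, and their variance to mean ratio tends to a positive integer. The only under-dispersed ones are polynomially weighted Poisson models, whose under-dispersion fades as the mean grows. We also show that the mean parametrized Conway--Maxwell--Poisson model has no closed form for any positive dispersion parameter other than the Poisson value.
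\end{abstract}

\noindent\textbf{Keywords:} Count data; Exponential family; Pseudo maximum likelihood; Under-dispersion; Variance function; Zero-altered model

\section{Introduction}
\label{intro}

Poisson regression owes its place in the analysis of counts to three properties. Its support is all of $\NN=\{0,1,2,\dots\}$. Its likelihood is an explicit function of the mean. It is also robust, in that the maximum likelihood estimator is consistent when the conditional mean is correct, whatever the true distribution may be \citep{GMT1984}. For over-dispersed data, the negative binomial model with a fixed dispersion parameter keeps all three properties. For continuous data, the Gaussian likelihood does more, since it estimates both a mean model and a variance model consistently.

The familiar models for under-dispersion each lose something. The binomial model has bounded support. The under-dispersed generalized Poisson distribution \citep{ConsulJain1973} is truncated at a point that depends on the parameters. The Conway--Maxwell--Poisson (COM--Poisson) distribution \citep{Shmueli2005} has full support, and it is a generalized linear model (GLM) when parametrized by its mean \citep{Huang2017}. However, each evaluation of that likelihood requires solving an equation that involves an infinite series. The same holds for hyper-Poisson regression \citep{Saez2013}. The extended Poisson--Tweedie model \citep{Bonat2018} has an explicit variance function but supplies no distribution in the under-dispersed range. See \citet{Huang2020} for a comparison.

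These difficulties led \citet{GBS2026} to dispense with the likelihood. Starting from the zero-altered models (ZAMs) of \citet{GhoshKim2007}, they regress the mean and the dispersion on covariates and estimate both by the generalized method of moments (GMM). Their aims are full support, robustness and ease of computation. This raises the question of whether the likelihood had to be given up, or whether a suitable count distribution has simply not yet been found.

We show that there is none to find. Theorem~\ref{thm:two} states that a likelihood with full support which is robust for the mean and the dispersion never has a closed form. Theorem~\ref{thm:one} asks for robustness only for the mean, and determines all closed form models with unbounded means whose variance function satisfies $V(\mu)=O(\mu)$. In every such model $V(\mu)/\mu$ converges to a positive integer. Hence no explicit count GLM keeps its variance below a fixed fraction of the mean as the mean grows.

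Our starting point is the theorem of \citet{GMT1984} that robust likelihoods are linear or quadratic exponential families. Natural exponential families have been classified for variance functions of prescribed shapes, notably quadratic \citep{Morris1982} and cubic \citep{LetacMora1990}. The closest result is that of \citet{BBE1991}, who introduced the use of complex analysis for families whose mean is a meromorphic function of the natural parameter. They showed that a variance function of such a family with a single-valued continuation is at most quadratic, and they also treated variance functions involving the square root of a quadratic. Theorem~\ref{thm:one} prescribes no shape. It covers algebraic functions of every degree and arbitrarily nested transcendental formulas. For two moments, the best known family is the discrete Gaussian, whose normalizing constant on $\mathbb Z$ is a theta function \citep{Kemp1997,Agostini2019}. We know of no earlier result that excludes closed forms for all base measures on $\NN$, as Theorem~\ref{thm:two} does. The general idea of excluding formulas through their singularities is that of topological Galois theory \citep{Khovanskii2014}.

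Section~\ref{framework} defines robust likelihoods and closed forms. Section~\ref{results} states the main results, Section~\ref{applications} applies them to particular models, and Section~\ref{conclusion} concludes. The classical results that we use are listed in Appendix~\ref{app:facts}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Regression Framework for Robust Count Likelihoods}
\label{framework}

\subsection{Moment models}

A ZAM multiplies the probabilities $f_0(y)$, $y\ge1$, of an unspecified equi-dispersed baseline by a constant $1/(1+\phi)$ and puts the remaining mass at zero. If its mean is $\mu$, its variance is $\mu+\phi\mu^2$. In the regression of \citet{GBS2026},
\[
\E(Y_i\mid X_i)=\mu_i,\qquad \E\{Y_i(Y_i-1)\mid X_i\}=(1+\phi_i)\mu_i^2,
\]
with, for example, $\mu_i=\exp(X_i^\top\beta)$ and $1+\phi_i=\exp(X_i^\top\gamma)$. Mean regression keeps only the first restriction. To treat both, let $r\in\{1,2\}$ be the number of moments specified, and put
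\[
T(y)=y\quad(r=1),\qquad T(y)=\big(y,\ y(y-1)/2\big)^\top\quad(r=2).
\]
We write $m=\E\,T(Y)$. Thus $m=\mu$ for $r=1$, and $m=(\mu,(1+\phi)\mu^2/2)^\top$ for $r=2$.

\subsection{Working likelihoods}

A likelihood analysis maximizes $\sum_i\log p(Y_i\mid m_i)$, where $m_i$ is given by the regression and $p$ is a working model.

\begin{assumption}[Working model]\label{ass:model}
The set $\M\subset\RR^r$ is nonempty, open and connected. The probability mass functions $p(\cdot\mid m)$, $m\in\M$, have a common support $\Y\subset\NN$, are continuously differentiable in $m$, and satisfy $\sum_yT(y)p(y\mid m)=m$.
\end{assumption}

\begin{assumption}[Robustness]\label{ass:robust}
For every $m\in\M$ and every finitely supported distribution $p^*$ on $\Y$ with $\E_{p^*}T(Y)=m$,
\[
\E_{p^*}\{\nabla_m\log p(Y\mid m)\}=0 .
\]
\end{assumption}

\paragraph*{Remark.}
Assumption~\ref{ass:robust} says that the score is unbiased under the moment restrictions. It is necessary for consistency of the maximum likelihood estimator under those restrictions, even in a model with intercepts only. When $r=2$ and $\Y=\NN$, it is enough to impose it for those $p^*$ that are ZAMs; see Appendix~\ref{app:exp}.

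\subsection{Closed forms}

Let $K=\CC(m)$ be the field of rational functions of $m$, and let $\partial_\alpha=\partial/\partial m_\alpha$. A \emph{tower} on a ball $U\subset\CC^r$ is a chain
\begin{equation}\label{eq:tower}
K=K_0\subset K_1\subset\dots\subset K_n
\end{equation}
of fields of meromorphic functions on $U$ in which each step is of one of two kinds:
\begin{enumerate}
\item[(i)] $K_{i+1}$ is a finite algebraic extension of $K_i$;
\item[(ii)] $K_{i+1}$ is generated over $K_i$ by the entries of a vector $F$ with $\partial_\alpha F=A_\alpha F$ for $\alpha=1,\dots,r$, where the matrices $A_\alpha$ have entries in $K_i$.
\end{enumerate}
Each $K_i$ is closed under differentiation. A function on $U$ has a \emph{closed form} if it belongs to some tower. The working model has a closed form if, on some ball centered at a point of $\M$, each function $p(y\mid\cdot)$ extends to a function with a closed form.

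This class is much larger than that of the elementary functions. Step (i) allows roots of polynomials of any degree. Step (ii) allows exponentials, logarithms and indefinite integrals of earlier functions. It also allows error, Bessel, incomplete gamma and hypergeometric functions, with fixed indices, evaluated at earlier functions. The steps can be nested to any finite depth. Since the changes of variables are rational, it does not matter whether a two-parameter model is written in terms of $m$, of $(\mu,\phi)$, or of the mean and variance.

\section{Nonexistence and Classification Results}
\label{results}

\subsection{Preliminary lemmas}

The representation in the first lemma is due to \citet{GMT1984}. We include a proof under our assumptions.

\begin{lemma}[Exponential form]\label{lem:exp}
Under Assumption~\ref{ass:model}, Assumption~\ref{ass:robust} holds if and only if
\begin{equation}\label{eq:exp}
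p(y\mid m)=\frac{a_y\exp\{\eta(m)^\top T(y)\}}{Z},\qquad Z=\sum_{y}a_y\exp\{\eta(m)^\top T(y)\},
\end{equation}
where $a_y>0$ exactly for $y\in\Y$, and $\eta(m)$ lies in the interior of the set where the series converges. In that case, if one of the model, the function $\eta(m)$ and the matrix $\Cov_m\{T(Y)\}$ has a closed form, then all three do.
\end{lemma}

For $r=1$, a robust model therefore has a closed form exactly when its variance function $V(\mu)$ does. The weights $a_y$ are arbitrary, and the problem is to decide whether any choice of them gives a closed form.

A closed form function can have infinitely many branch points, as $\log\sin\mu$ does. The next lemma shows that one can always extract from it a function whose singularities are confined to an algebraic set.

\begin{lemma}[Fixed singularities]\label{lem:fixed}
Let $L$ be a field with $K\subset L\subset K_n$ for a tower \eqref{eq:tower} on $U$. Suppose that $L$ is closed under differentiation and is not algebraic over $K$. Then there are $t\in L$, transcendental over $K$, and a polynomial $\Delta\ne0$ such that $t$ continues meromorphically along every path in $\{m\in\CC^r:\Delta(m)\neq0\}$ that starts in $U$.
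\end{lemma}

For one variable this is an analytic counterpart of the structure theorems for differential subfields of \citet{Nishioka1994} and \citet[Theorem~1.2]{KS2025}. We give a direct proof that covers several variables. It uses the idea, familiar from that literature, of recovering the coefficients of a relation from several solutions of the same differential system.

\subsection{Robustness for the mean and the dispersion}

\begin{theorem}[Nonexistence]\label{thm:two}
Let $r=2$, and let Assumptions~\ref{ass:model} and~\ref{ass:robust} hold. If $\Y$ contains all sufficiently large integers, then the working model has no closed form. If $\Y$ is finite, then it has a closed form, and its probabilities are algebraic functions of $m$.
\end{theorem}

Among models supported on consecutive integers, truncation is thus necessary and sufficient for a closed form. There is no condition on the tails, and $\M$ may be arbitrarily small. The theorem applies equally to under-dispersion and to over-dispersion.

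The proof uses a constraint that is special to counts. For every integer $j$,
\begin{equation}\label{eq:lattice}
\E\{(Y-j)(Y-j-1)\}\ge0 .
\end{equation}
The possible values of $m$ therefore lie in a polygon with infinitely many sides. A ratio of probabilities vanishes along all the distant sides, so the model is not algebraic. If it had a closed form, Lemma~\ref{lem:fixed} would give a transcendental function $t$. We show that $t$ is rational on two families of lines, obtained by moving two adjacent sides. This forces $t$ to be algebraic, a contradiction.

\subsection{Robustness for the mean}

For $r=1$ put $z=e^\eta$ and $f(z)=\sum_ya_yz^y$. The mean and the variance are
\begin{equation}\label{eq:mean}
\mu(z)=zf'(z)/f(z),\qquad V=z\mu'(z).
\end{equation}
The analytic core of the classification does not require the coefficients to be positive.

\begin{proposition}[Inversion of the mean]\label{prop:entire}
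Let $f$ be an entire function of finite order for which $zf'/f$ is not constant. A local inverse of $zf'/f$ has a closed form if and only if $f$ has finitely many zeros, that is, $f=Pe^Q$ for polynomials $P$ and $Q$.
\end{proposition}

\begin{assumption}[Variance growth]\label{ass:growth}
The interval $\M$ is unbounded above, and $V(\mu)=O(\mu)$ as $\mu\to\infty$.
\end{assumption}

A log link with unrestricted coefficients requires unbounded means. The growth condition holds for every under-dispersed model, and for over-dispersion of the quasi Poisson type \citep{Wedderburn1974}.

\begin{theorem}[Classification]\label{thm:one}
Let $r=1$, and let Assumptions~\ref{ass:model}--\ref{ass:growth} hold. The working model has a closed form if and only if $f=Pe^Q$ for polynomials $P$ and $Q$. In that case $V$ is algebraic and
\[
\lim_{\mu\to\infty}\frac{V(\mu)}{\mu}=\deg Q\in\{1,2,3,\dots\}.
\]
If the limit is $1$, then there is a polynomial $R$ such that, with $\lambda=\lambda(\mu)>0$,
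\begin{equation}\label{eq:weighted}
p(y\mid\mu)\propto R(y)\frac{\lambda^y}{y!},\qquad V(\mu)=\mu-\deg R+O(1/\mu).
\end{equation}
\end{theorem}

Every positive integer $d$ occurs as the limit, with full support, for $f(z)=\exp(z+z^d)$. The following consequence is immediate.

\begin{corollary}[Under-dispersion]\label{cor:under}
Consider a closed form count model with unbounded means that is robust for the mean. Then $\limsup_{\mu\to\infty}V(\mu)/\mu\ge1$. If $V(\mu)\le\mu$ for all large $\mu$, the model has the form \eqref{eq:weighted}, and $\phi=\{V(\mu)-\mu\}/\mu^2$ is $O(\mu^{-2})$.
\end{corollary}

\section{Applications to Count Models}
\label{applications}

\subsection{Case Study I: COM--Poisson and hyper-Poisson regression}

Fix $\nu>0$. The COM--Poisson weights $a_y=(y!)^{-\nu}$ define an entire function of order $1/\nu$. If the mean parametrized model has a closed form on some interval of means, Proposition~\ref{prop:entire} gives $f=Pe^Q$. Hence $1/\nu$ is an integer $d$, and all the $a_y$ lie in a finitely generated field over $\mathbb Q$. The algebraic numbers in such a field form a number field. That number field contains $a_{y-1}/a_y=y^{1/d}$ for all $y\ge1$. If $d\ge2$, every prime would ramify in it, which is impossible. Therefore the model has a closed form only for $\nu=1$. In particular, for $\nu\ne1$ the equation for the rate in \citet{Huang2017} has no closed form solution, even when $\nu=2$ and the normalizing constant is a Bessel function.

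The hyper-Poisson weights $a_y=\Gamma(\kappa)/\Gamma(\kappa+y)$, $\kappa>0$, define an entire function of order one. A closed form requires $y!\,a_y=R(y)c^y$ with $R$ a polynomial. Since $y!\,a_y\sim\Gamma(\kappa)y^{1-\kappa}$, this happens only in the Poisson case $\kappa=1$.

\subsection{Case Study II: Polynomially weighted Poisson regression}

\citet{CameronJohansson1997} modeled under-dispersed takeover bids by multiplying Poisson probabilities by a squared polynomial. Corollary~\ref{cor:under} shows that polynomial weighting is the only way to obtain an explicit under-dispersed count GLM with unbounded means.

It also shows the limits of that device. For example, $f(z)=(1+z)^Ne^{cz}$ with $c>0$ describes the sum of a binomial and a Poisson count. It has full support, and
\[
\mu-V=N\Big(\frac{z}{1+z}\Big)^2<N .
\]
Strong under-dispersion is possible, but only for means of order $N$ or less. The bound on the binomial support has become a bound on the variance deficit.

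\subsection{Case Study III: Zero-altered regression}

When both moments are modeled, any two of full support, robustness and closed form can be had together.
\begin{enumerate}
\item[(i)] The ZAM with a Poisson baseline has $p(y\mid m)=e^{-\lambda}\lambda^y/\{(1+\phi)y!\}$ for $y\ge1$, where $\lambda=(1+\phi)\mu$ and $1-e^{-\lambda}<1+\phi$. It has full support and a closed form.
\item[(ii)] The family $p(y)\propto z^yq^{y(y-1)/2}/y!$, with $z>0$ and $0<q<1$, has full support and is robust when parametrized by $m$.
\item[(iii)] The same family restricted to $\{0,\dots,N\}$, $N\ge2$, is robust and has a closed form.
\end{enumerate}
By Theorem~\ref{thm:two}, no model has all three properties.

Moment methods combine the residuals $T(Y)-m$ with a weight matrix $W(m)$. For log links, the equations of \citet{GBS2026} are equivalent to the choice $W=\mathrm{diag}(1/m_1,1/m_2)$. If $W(m)\{T(y)-m\}$ is the score of a working model, then that model is robust and $W=\Cov_m\{T(Y)\}^{-1}$. Hence no closed form choice of weights makes the moment equations the likelihood equations of a count model with full support.

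\section{Conclusion and Future Directions}
\label{conclusion}

A robust analysis of the mean and dispersion of counts must restrict the support, use a likelihood without a closed form, or use estimating equations that do not come from a count distribution. The same choice arises for the mean alone when under-dispersion is to persist at large means. This gives a theoretical reason for moment based methods such as ZAM regression.

The results concern exact formulas, and they do not rule out fast numerical approximations. Our class of closed forms does not include the solution of general transcendental equations, such as the one defining Lambert's function, or the gamma function of a varying argument. Theorem~\ref{thm:two} does not cover supports with infinitely many gaps. It would be of interest to treat those supports, and to extend the theorem to vectors of counts, where the inequalities \eqref{eq:lattice} have a more complicated analogue.

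\clearpage
\appendix

\section{Classical Results Used in the Proofs}
\label{app:facts}

We write $\mathcal T(\varrho,h)$ for the Nevanlinna characteristic of a meromorphic function $h$, and $\PP^r$ for complex projective space. Besides uniformization, Koebe's one-quarter theorem, Hadamard's factorization and the lemma on the logarithmic derivative, we use the following results.

\begin{enumerate}
\item[(F1)] Let $B\subset B'$ be integral domains with $B'$ finitely generated over $B$, and let $0\ne u\in B'$. There is $0\ne h\in B$ such that every homomorphism from $B$ to an algebraically closed field that does not annihilate $h$ extends to a homomorphism of $B'$ that does not annihilate $u$ \citep[Proposition~5.23]{AM1969}.

\item[(F2)] Suppose that a family of holomorphic functions on a plane domain is not normal, the limit $\infty$ being allowed. Then there are members $h_k$, points $z_k$ converging in the domain, and $\rho_k\downarrow0$ such that $h_k(z_k+\rho_k\zeta)$ converges locally uniformly to a nonconstant entire function \citep{Zalcman1975}.

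\item[(F3)] For a nonconstant entire function $h$, there are at most two values $w\in\CC$ for which $h-w$ has no simple zero \citep[Chapter~2]{Hayman1964}.

\item[(F4)] Let $g$ be transcendental and entire, and let $h$ be transcendental and meromorphic on $\CC$. If $h\circ g$ has finite order, then $h$ has order zero \citep{EF1964}. In all cases $\mathcal T(\varrho,h\circ g)/\mathcal T(\varrho,g)$ is unbounded as $\varrho\to\infty$ \citep{Clunie1970}.

\item[(F5)] If $h$ is transcendental, entire and of order zero, there are radii $\varrho_l\to\infty$ such that $\varrho_l^{-N}\min_{|z|=\varrho_l}|h(z)|\to\infty$ for every $N$. This follows from the $\cos\pi\rho$ theorem \citep[Chapter~3]{Boas1954}.

\item[(F6)] A holomorphic function on a bidisc that is algebraic in each variable, for every fixed value of the other, is algebraic \citep[Chapter~IX]{BM1948}.
\end{enumerate}

\section{Proofs of the Main Results}
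\label{app:proofs}

\subsection{Proof of the Exponential Form Lemma}
\label{app:exp}

\begin{proof}
Suppose that Assumption~\ref{ass:robust} holds, and fix $m\in\M$. Since $\M$ is open, $m$ is interior to the convex hull of $T(\Y)$. Every finite subset of $\Y$ is therefore contained in the support $\Y_0$ of a finitely supported distribution $p^*$ with moments $m$. Let $\sigma$ be a signed measure on $\Y_0$ that annihilates $1$ and $T$. For small $\epsilon$, the measure $p^*+\epsilon\sigma$ is again a distribution with moments $m$. Hence $\sigma$ annihilates the score. It follows that $\nabla_m\log p(y\mid m)$ is an affine function of $T(y)$ on each $\Y_0$, and so on $\Y$.

Choose $y_0,\dots,y_r\in\Y$ with affinely independent $T(y_i)$. Define $\eta(m)$ and $c(m)$ by
\[
\log p(y_i\mid m)=\eta(m)^\top T(y_i)+c(m),\qquad i=0,\dots,r.
\]
The gradient in $m$ of $\log p(y\mid m)-\eta(m)^\top T(y)-c(m)$ is affine in $T(y)$ and vanishes at $y_0,\dots,y_r$. It therefore vanishes for all $y\in\Y$, which gives \eqref{eq:exp}. The map $\eta$ is continuous and injective, so its image is open.

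In any family \eqref{eq:exp}, we have $\nabla_\eta\log Z=m$. Thus $\eta$ is real analytic, and
\begin{equation}\label{eq:deta}
\frac{\partial\eta}{\partial m^\top}=\Cov_m\{T(Y)\}^{-1},\qquad \partial_\alpha Z=(m^\top\partial_\alpha\eta)Z .
\end{equation}
The score is $\Cov_m\{T(Y)\}^{-1}\{T(y)-m\}$, which proves the converse.

The components of $\eta$ are linear combinations of the $\log p(y_i\mid m)$, so a closed form for the model gives one for $\eta$. The other implications follow from \eqref{eq:exp} and \eqref{eq:deta} by differentiation, integration and exponentiation.
\end{proof}

We also justify the remark after Assumption~\ref{ass:robust}. Let $r=2$ and $\Y=\NN$. A distribution $p^*$ with moments $m$ that satisfies
\begin{equation}\label{eq:zam}
p^*(0)>0,\qquad (1+\phi)\{1-p^*(0)\}<1
\end{equation}
is a ZAM. Indeed, the baseline with $f_0(y)=(1+\phi)p^*(y)$ for $y\ge1$ has mean $(1+\phi)\mu$ and second factorial moment $(1+\phi)^2\mu^2$, so it is equi-dispersed. If $\phi\le0$, any finitely supported distribution with moments $m$ and mass at zero satisfies \eqref{eq:zam}. If $\phi>0$, take a finitely supported baseline with mass at zero and with the first two moments of the Poisson distribution of mean $(1+\phi)\mu$, and inflate its zero. The inequalities \eqref{eq:zam} survive mixing with a small amount of any other distribution with moments $m$, and they survive the perturbation by $\epsilon\sigma$. The proof above can therefore be carried out with ZAMs only.

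\subsection{Proof of the Fixed Singularities Lemma}

\begin{proof}
\emph{Step 1: a linear relation.}
Call $K_i$ free from $L$ if every subset of $K_i$ that is algebraically independent over $K$ remains so over $L$. It is enough to check this on one transcendence basis. The field $K_0$ is free from $L$, and $K_n$ is not. Choose $i$ such that $K_i$ is free and $K_{i+1}$ is not. This step is not algebraic, so $K_{i+1}=K_i(F)$ with $\partial_\alpha F=A_\alpha F$.

Choose a finite list $b$ of generators of the field $K_i$ over $\CC$ that includes the coordinates of $m$ and the entries of the $A_\alpha$. Add to the list the reciprocal of a common denominator of their first derivatives. Then
\begin{equation}\label{eq:system}
\partial_\alpha b=P_\alpha(b),\qquad \partial_\alpha F=A_\alpha F,
\end{equation}
where the $P_\alpha$ are polynomial maps with constant coefficients.

Take a transcendence basis of $K_{i+1}$ over $K$ in the ring $\CC[b,F]$. Its monomials are linearly dependent over $L$. A shortest relation among them has the form
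\begin{equation}\label{eq:relation}
c_0=t_1c_1+\dots+t_sc_s,\qquad c_j\in\CC[b,F],\quad t_j\in L,
\end{equation}
with $c_1,\dots,c_s$ linearly independent over $L$. A transcendence basis stays independent over algebraic extensions of $K$, so some $t_j$ is transcendental over $K$. We prove that all the $t_j$ continue as claimed. From now on replace $L$ by the field generated over $K$ by the $t_j$ and all their derivatives. The field $K_i$ is still free from $L$.

\emph{Step 2: algebraic initial values.}
Let $\bar L$ be an algebraic closure of $L$, and let $\bar K\subset\bar L$ be that of $K$. Let $\Pi$ be the set of $L$-algebra homomorphisms $\pi:L[b,F]\to\bar L$ that send every entry of $b$ into $\bar K$. They need not commute with derivatives.

We claim that for each nonzero $u\in L[b,F]$ there is $\pi\in\Pi$ with $\pi(u)\ne0$. Choose a transcendence basis $x$ of $K_i$ over $K$ among the entries of $b$. By freeness, $L[x]$ is a polynomial ring. Apply (F1) to $L[x]\subset L[b,F]$ to obtain $h$. Each entry of $b$ satisfies a polynomial equation over $K[x]$. Give $x$ a constant complex value at which $h$ and the leading coefficients of these equations are nonzero. The extension supplied by (F1) belongs to $\Pi$ and does not annihilate $u$. This proves the claim.

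The span in $\bar L^s$ of the vectors $(\pi c_1,\dots,\pi c_s)$, $\pi\in\Pi$, is invariant under the Galois group of $\bar L$ over $L$. It is therefore defined over $L$. If it were a proper subspace, a nontrivial $L$-linear combination of $c_1,\dots,c_s$ would be annihilated by all of $\Pi$, contrary to the claim. Hence there are $\pi_1,\dots,\pi_s\in\Pi$ with
\begin{equation}\label{eq:det}
\det(\pi_lc_j)_{l,j=1}^s\ne0 .
\end{equation}
Choose a polynomial $\Delta\ne0$ such that the entries of all the $\pi_l(b)$ satisfy monic equations over $\CC[m,1/\Delta]$.

\emph{Step 3: continuation.}
Fix a path in $\{\Delta\ne0\}$ that starts in $U$, and a compact neighborhood $\mathcal C$ of it in $\{\Delta\ne0\}$. Suppose that the $t_j$ have been continued to a point $m^*$ of the path. It suffices to extend them meromorphically to a ball about $m^*$ whose radius $\rho>0$ depends only on $\mathcal C$.

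Continuation embeds $L$ in the field of meromorphic functions near $m^*$, preserving $K$ and derivatives. The entries of the $\pi_l(b)$ and $\pi_l(F)$ generate a finite extension of $L$. By the primitive element theorem, the embedding extends to this field on some small ball arbitrarily close to $m^*$. In that ball choose $m'\in\mathcal C$ at which the $t_j$, $\pi_l(b)$ and $\pi_l(F)$ are holomorphic and the determinant \eqref{eq:det} is nonzero.

Let $D$ be the ring generated over $\CC$ by $b$, $F$, the $t_j$ and all derivatives of the $t_j$. It is closed under differentiation. For $u\in D$ define the formal power series
\[
u^{[l]}=\sum_{k\in\NN^r}\{\pi_l(\partial^ku)\}(m')\,\frac{(m-m')^k}{k!}.
\]
By Leibniz's rule, $u\mapsto u^{[l]}$ is a ring homomorphism that commutes with derivatives. Since $\pi_l$ fixes $L$, the series $t_j^{[l]}$ is the Taylor series of the continued function $t_j$, for every $l$.

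The series $b^{[l]}$ and $F^{[l]}$ solve \eqref{eq:system}. By the choice of $\Delta$, the initial values $b^{[l]}(m')$ are bounded by a constant that depends only on $\mathcal C$. Apply Cauchy's existence theorem along complex lines through $m'$, with holomorphic dependence on the direction. It shows that $b^{[l]}$ is holomorphic on a ball about $m'$ whose radius $2\rho$ depends only on $\mathcal C$. The system for $F^{[l]}$ is linear, with coefficients holomorphic on that ball. So $F^{[l]}$ is holomorphic on the same ball, whatever its initial value. Finally, \eqref{eq:relation} gives
\[
c_0^{[l]}=t_1c_1^{[l]}+\dots+t_sc_s^{[l]},\qquad l=1,\dots,s.
\]
The determinant of this system is nonzero at $m'$. Cramer's rule extends the $t_j$ meromorphically to the whole ball. Taking $\|m'-m^*\|_2<\rho$ completes the proof.
\end{proof}

\subsection{Proof of the Inversion Proposition}

The following lemma is a standard property of functions with a bounded set of singular values; compare \citet{EL1992}, where it is also combined with Koebe's theorem.

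\begin{lemma}[Large values]\label{lem:circle}
Let $H$ be transcendental and meromorphic on $\CC$, and suppose that it is a covering map over $\{\Lambda_0<|w|<\infty\}$. Let $\Lambda>\Lambda_0$. Every component of $\{z:\Lambda<|H(z)|\le\infty\}$ is simply connected, and a component containing a simple pole is mapped conformally onto $\{\Lambda<|w|\le\infty\}$. There are no radii $\varrho_l\to\infty$ with $\min_{|z|=\varrho_l}|H(z)|\to\infty$.
\end{lemma}

\begin{proof}
A component of $H^{-1}\{\Lambda<|w|<\infty\}$ is a connected covering of a punctured disc. It is either simply connected, or conformally a punctured disc on which $H$ is a power map. In the second case the conformal parametrization extends to the puncture. Its value there is not $\infty$, since $H$ is not rational, so it is a pole of $H$ whose order is the degree of the covering. Every pole arises in this way, which proves the first assertion. For the second, take $\Lambda>|H(z_0)|$, where $z_0$ is not a pole. A circle surrounding $z_0$ cannot lie in a simply connected domain that omits $z_0$.
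\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entire}]
Let $\mu(z)=zf'(z)/f(z)$. If $f=Pe^Q$, then $\mu$ is rational and its inverse is algebraic. Suppose now that $f$ has infinitely many zeros and that a local inverse of $\mu$ has a closed form. The function $\mu$ is transcendental, has finite order, and is finite at $0$. Its poles are the nonzero zeros $z_j$ of $f$. They are simple, and
\begin{equation}\label{eq:residue}
\operatorname*{Res}_{z=z_j}\mu=n_jz_j,
\end{equation}
where $n_j\ge1$ is the multiplicity of $z_j$.

\emph{Step 1: a factorization of $\mu$.}
Let $L=\CC(z,\mu,\mu',\mu'',\dots)$, and regard its elements as functions of $\mu$ through the local inverse. Then $L$ is generated over $K$ by that inverse and its derivatives. So it lies in a tower, is closed under differentiation, and is not algebraic over $K$. Lemma~\ref{lem:fixed} gives a transcendental function $t$ and a finite set $S\subset\PP^1$, with $\infty\in S$, such that $t$ continues along all paths in $\PP^1\setminus S$. The function $\tau=t\circ\mu$ is a rational expression in $z,\mu,\mu',\dots$. It is therefore meromorphic on $\CC$, and the lemma on the logarithmic derivative gives
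\begin{equation}\label{eq:char}
\mathcal T(\varrho,\tau)=O\{\mathcal T(\varrho,\mu)\}.
\end{equation}

The germs obtained by continuing $t$ form a connected covering $H:\Sigma_0\to\PP^1\setminus S$, on which $t$ defines a meromorphic function $G$. Given $z\notin\mu^{-1}(S)$, join the base point to $z$ outside $\mu^{-1}(S)$ and continue $t$ along the image of that path under $\mu$. The resulting germ $t_z$ satisfies $t_z\circ\mu=\tau$ near $z$. Since $\mu$ is open, this determines $t_z$ independently of the path. Thus $g(z)=t_z$ defines a holomorphic map into $\Sigma_0$, and
\begin{equation}\label{eq:factor}
\mu=H\circ g,\qquad \tau=G\circ g .
\end{equation}

Let $\mu(z^*)\in S$. A suitable punctured neighborhood of $z^*$ is a finite covering, through $\mu$, of a small punctured disc about $\mu(z^*)$. Hence $g$ maps it onto a component of the preimage of that punctured disc under $H$. This component has finite degree, so it is itself a punctured disc. Fill in its puncture. Then $g$ and $H$ extend holomorphically, and $G$ extends meromorphically because $\tau$ has a limit in $\PP^1$ at $z^*$. Doing this for every $z^*$ gives a Riemann surface $\Sigma$ and a nonconstant holomorphic map $g:\CC\to\Sigma$.

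The surface $\Sigma$ is not compact, since $G$ and $H$ are algebraically independent. By uniformization and Liouville's theorem, its universal cover is $\CC$. Lifting $g$ to that cover, we obtain \eqref{eq:factor} with $g$ entire and with $G$ and $H$ meromorphic on $\CC$. They are not both rational, and $H$ is a covering map over $\PP^1\setminus S$.

\emph{Step 2: $g$ is a polynomial.}
Suppose that $g$ is transcendental. We first show that $H$ has at most two poles. Let $w$ be a pole of $H$. If $g(z)=w$, then $z=z_j$ for some $j$, and the pole $w$ is simple. Writing $c_w$ for its residue, we get $z_jg'(z_j)=c_w/n_j$ from \eqref{eq:residue}. Thus
\begin{equation}\label{eq:bounded}
zg'(z)\ \text{ is bounded on }\ g^{-1}(w).
\end{equation}
The functions $g(2^lz)$, $l\in\NN$, do not form a normal family on $\{1/2<|z|<4\}$. Otherwise, since their maxima on $|z|=1$ tend to infinity, they would tend to infinity uniformly on $1\le|z|\le2$, and $g$ would be a polynomial. By (F2), some sequence $g\{2^{l_k}(\xi_k+\rho_k\zeta)\}$ with $\rho_k\to0$ converges to a nonconstant entire function $g_\infty(\zeta)$. By \eqref{eq:bounded}, the derivatives of these functions at their $w$-points are $O(\rho_k)$. Hurwitz's theorem shows that $g_\infty-w$ has no simple zero. By (F3), there are at most two such $w$.

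If $H$ is transcendental, it has order zero by (F4). It is then a transcendental entire function of order zero divided by a polynomial, and (F5) contradicts Lemma~\ref{lem:circle}. If $H$ is rational, then $G$ is transcendental. But \eqref{eq:char} gives $\mathcal T(\varrho,G\circ g)=O\{\mathcal T(\varrho,g)\}$, which contradicts (F4). Hence $g$ is a polynomial.

\emph{Step 3: the zeros of $f$ are sparse.}
It follows that $\mu=H\circ g$ is itself a covering map over the complement of a finite set. Apply Lemma~\ref{lem:circle} to $\mu$, with a large $\Lambda>|\mu(0)|$. The poles $z_j$ lie in distinct components, and none of these contains $0$. The component containing $z_j$ is the image of a univalent function $\varphi_j$ on $\{|\zeta|<1/\Lambda\}$ with $\mu\{\varphi_j(\zeta)\}=1/\zeta$. By \eqref{eq:residue}, $\varphi_j'(0)=n_jz_j$. Koebe's theorem shows that the discs
\[
|z-z_j|<\frac{n_j|z_j|}{4\Lambda}
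\]
are disjoint and omit $0$. Thus $n_j\le4\Lambda$. Comparing areas, there is $N$ such that each annulus $2^l\le|z|\le2^{l+1}$ contains at most $N$ zeros of $f$, counted with multiplicity.

\emph{Step 4: contradiction.}
Hadamard's factorization now gives an integer $k\ge0$ and a polynomial $Q$ with
\[
\mu(z)=k+zQ'(z)+\sum_j\frac{n_jz}{z-z_j}.
\]
Choose $\varrho_l\in[2^l,2^{l+1}]$ at distance at least $2^l/(2N+2)$ from every $|z_j|$. On $|z|=\varrho_l$ we have, with $C$ depending only on $N$,
\[
\Big|\frac{z}{z-z_j}-1\Big|\le C\frac{|z_j|}{\varrho_l}\quad(|z_j|<\varrho_l),\qquad
\Big|\frac{z}{z-z_j}\Big|\le C\frac{\varrho_l}{|z_j|}\quad(|z_j|>\varrho_l).
\]
Summing over the dyadic annuli gives, uniformly on this circle,
\[
\mu(z)=zQ'(z)+N_l+O(1),\qquad N_l=\sum_{|z_j|<\varrho_l}n_j .
\]
Here $N_l\to\infty$ and $N_l=O(\log\varrho_l)$. Whether or not $Q$ is constant, $\min_{|z|=\varrho_l}|\mu(z)|\to\infty$. This contradicts Lemma~\ref{lem:circle}.
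\end{proof}

\subsection{Proof of the Classification Theorem}

\begin{proof}
Let $V(\mu)\le C\mu$ for large $\mu$. Since $\eta'(\mu)=1/V(\mu)$, we have $\eta(\mu)\ge C^{-1}\log\mu-O(1)$. Hence $z=e^\eta$ is unbounded, so $f$ is entire, and $\mu(z)=O(z^C)$ as $z\to+\infty$. Integrating \eqref{eq:mean} gives $\log f(z)=O(z^C)$. The coefficients of $f$ are nonnegative, so $f$ has finite order. The equivalence now follows from Lemma~\ref{lem:exp} and Proposition~\ref{prop:entire}.

Let $f=Pe^Q$ with $Q(0)=0$. Then $\mu$ and $V$ are rational in $z$, so $V$ is algebraic in $\mu$. As $z\to\infty$,
\[
\mu=zQ'(z)+\deg P+O(1/z),\qquad V=z\{zQ'(z)\}'+O(1/z).
\]
The mean is unbounded, so $\deg Q\ge1$ and $V/\mu\to\deg Q$. If $\deg Q=1$, then $Q(z)=cz$ with $c>0$, and $V=\mu-\deg P+O(1/\mu)$. Writing $P(z)=\sum_kP_kz^k$, we find
\[
a_y=R(y)\frac{c^y}{y!},\qquad R(y)=\sum_kP_kc^{-k}\,y(y-1)\cdots(y-k+1).
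\]
Since $\deg R=\deg P$, this is \eqref{eq:weighted} with $\lambda=cz$.
\end{proof}

\subsection{Proof of the Nonexistence Theorem}

Use Lemma~\ref{lem:exp}, and put $z=e^{\eta_1}$ and $q=e^{\eta_2}$. Then
\[
Z(z,q)=\sum_ya_yz^yq^{y(y-1)/2},\qquad
m=\Phi(z,q):=\Big(\frac{z\,\partial_zZ}{Z},\ \frac{q\,\partial_qZ}{Z}\Big).
\]
If $\Y$ is finite, $\Phi$ is rational. Its local inverse is then algebraic, and so are the probabilities.

For the rest of the proof, fix $j_0\ge1$ such that $a_y>0$ for all $y\ge j_0-1$, and suppose that the model has a closed form on a ball $U$. The series $Z$ converges at a positive point $(z_0,q_0)$ with $q_0$ larger than the value of $q$ at the center of $U$. Hence $a_y=O(z_0^{-y}q_0^{-y(y-1)/2})$, and $Z$ is holomorphic on $\CC\times\{|q|<q_0\}$. After shrinking $U$, the functions $z(m)$ and $q(m)$ lie in a tower and form a local inverse of $\Phi$ with values in
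\[
X_0=\{z\neq0,\ 0<|q|<q_0\}.
\]

\subsubsection*{Coordinates at the sides of the polygon}

The inequality \eqref{eq:lattice} says that $\lambda_j(m)\ge0$, where
\[
\lambda_j(m)=m_2-jm_1+j(j+1)/2 .
\]
Let $\ell_j\subset\PP^2$ be the line $\lambda_j=0$. It passes through $T(j)$ and $T(j+1)$. In homogeneous coordinates its equation is, at any given point, a nonzero polynomial in $j$ of degree at most two. So each point of $\PP^2$ lies on at most two of these lines.

For $j\ge j_0$ introduce coordinates $(u,v)$ by $u=zq^j$ and $uv=q$. They identify $X_0$ with $\{0<|uv|<q_0\}$. Let the $j$th chart be the larger domain $\{(u,v)\in\CC^2:|uv|<q_0\}$. The coordinates of the next chart are $(u^2v,1/u)$. Gluing the charts by these monomial maps gives a connected complex surface $X\supset X_0$. This is the usual toric construction for degenerating theta series \citep{Mumford1972}. The axis $\{v=0\}$ of chart $j$, together with the origin of chart $j+1$, is a Riemann sphere $D_j\subset X$. For $j>j_0$, the spheres $D_{j-1}$ and $D_j$ meet at the origin of chart $j$.

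In chart $j$, dividing $Z$ by $z^jq^{j(j-1)/2}$ gives the holomorphic function
\begin{equation}\label{eq:W}
W(u,v)=\sum_{k\ge-j}a_{j+k}u^{k(k+1)/2}v^{k(k-1)/2}=A(u)+vB(u)+O(v^3),
\end{equation}
where
\[
A(u)=a_j+a_{j+1}u,\qquad B(u)=a_{j-1}+a_{j+2}u^3 .
\]
With $k=Y-j$, the exponents of $u$ and $v$ have expectations $\lambda_{j-1}(m)$ and $\lambda_j(m)$. In the homogeneous coordinates $[1:\lambda_{j-1}:\lambda_j]$ we therefore have
\begin{equation}\label{eq:Phi}
\Phi=[\,W:uW_u:vW_v\,],
\end{equation}
where subscripts denote partial derivatives. This extends $\Phi$ to a meromorphic map from $X$ to $\PP^2$.

\begin{lemma}[Mean map along a side]\label{lem:side}
The map $\Phi$ is holomorphic near $D_j$ and maps $D_j$ bijectively onto $\ell_j$. It is locally biholomorphic at every point of $D_j$ except the three points $(u_0,0)$ with $B(u_0)=0$. Each of those three points is isolated in its fiber.
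\end{lemma}

\begin{proof}
By \eqref{eq:Phi}, $\Phi(u,0)=[a_j+a_{j+1}u:a_{j+1}u:0]$. These coordinates have no common zero, and they parametrize $\ell_j\setminus\{T(j+1)\}$ bijectively. The origin of chart $j$ is mapped to $T(j)$, and so the origin of chart $j+1$ is mapped to $T(j+1)$. On $v=0$, the determinant of the vector in \eqref{eq:Phi} and its two partial derivatives is $a_ja_{j+1}B(u)$. In particular it is nonzero at the origin of each chart. This proves the first two assertions.

Let $B(u_0)=0$, so that $u_0B'(u_0)\ne0$. Near $(u_0,0)$ the fiber is given by
\[
vW_v=0,\qquad A(u_0)\,uW_u-a_{j+1}u_0W=0 .
\]
Suppose that it contains a curve through $(u_0,0)$. This curve is not $\{v=0\}$, on which $\Phi$ is injective. So it is the curve $W_v=0$. Since \eqref{eq:W} has no term in $v^2$, this curve is a graph $u=u(v)=u_0+O(v^2)$. Differentiating the second equation along it at $v=0$ gives $A(u_0)u_0B'(u_0)=0$. Hence $A(u_0)=0$, and the second equation says that $W=0$ on the curve. Differentiating once more gives $W_u\,u'(v)=0$. As $W_u(u_0,0)=a_{j+1}\ne0$, the function $u(v)$ is constant, and $W(u_0,v)$ vanishes identically. But for $k>j+1$ the coefficient of $v^{k(k-1)/2}$ in $W(u_0,v)$ is the single term $a_{j+k}u_0^{k(k+1)/2}$, which is nonzero. This is a contradiction.
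\end{proof}

\subsubsection*{A transcendental function with fixed singularities}

Let $L$ be the field generated over $K$ by $z(m)$, $q(m)$ and all their derivatives. By the chain rule, each element of $L$, composed with $\Phi$, is a rational expression in $z$, $q$ and derivatives of $\log Z$ of positive order. By \eqref{eq:W}, it extends to a meromorphic function on $X$.

The field $L$ is not algebraic over $K$. Otherwise $q$ would satisfy an equation $\sum_kc_k(m)q^k=0$ with polynomial coefficients and $c_0\ne0$. This identity would hold on $X$. Since $q=uv$ vanishes on $D_j$, the polynomial $c_0$ would vanish on $\ell_j\cap\CC^2$ for all $j\ge j_0$, which is impossible.

Let $t\in L$ and $\Delta$ be given by Lemma~\ref{lem:fixed}, and let $\tau$ be the meromorphic extension of $t\circ\Phi$ to $X$. Let $S\subset\PP^2$ be the reduced curve formed by $\{\Delta=0\}$ and the line at infinity. Consider the points of $X$ at which $\Phi$ is locally biholomorphic and takes a value outside $S$. They form the complement of a proper analytic subset, so they form a connected set. Hence every local branch of $\tau\circ\Phi^{-1}$ at such a point is a continuation of $t$, and it continues along all paths in $\PP^2\setminus S$.

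Call a line \emph{admissible} if it is not a component of $S$, avoids the singular points of $S$, and meets $S$ transversally except possibly at one point of intersection multiplicity two. A reduced complex plane curve has finitely many components, singular points, inflectional tangents and multiple tangents. Each singular point lies on at most two of the $\ell_j$. Thus $\ell_j$ is admissible for all large $j$.

\begin{lemma}[Rationality on nearby lines]\label{lem:lines}
Let $j\ge j_0$ and let $\ell_j$ be admissible. There is a family of distinct lines $\ell(s)$, depending holomorphically and algebraically on $s$ near $0$, with $\ell(0)=\ell_j$ and with no common point in $\CC^2$, that has the following property. For all small $s\ne0$, the branches of $\tau\circ\Phi^{-1}$ at $T(j)$ and $T(j+1)$ determined by $D_j$ restrict to rational functions on $\ell(s)$.
\end{lemma}

\begin{proof}
Let $e_1,e_2,e_3\in\ell_j$ be the images of the three exceptional points of Lemma~\ref{lem:side}. At each exceptional point, $\Phi$ is a finite map germ between surfaces, so the local ring there is a finite module over the local ring at $e_i$. Consequently $\tau$ satisfies near that point an equation
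\begin{equation}\label{eq:local}
\sum_{k=0}^{d_i}(c_{ik}\circ\Phi)\,\tau^k=0,
\end{equation}
where the $c_{ik}$ are holomorphic near $e_i$ and $c_{id_i}$ is not identically zero.

Choose disjoint closed discs $E_i\subset\ell_j$ about the $e_i$. Take them so small that they omit $T(j)$ and $T(j+1)$, that $E_i\cap S\subset\{e_i\}$, and that \eqref{eq:local} holds near the preimage of $E_i$ in $D_j$. Let $E_0$ be the complement in $\ell_j$ of their interiors. On the compact preimage of $E_0$ in $D_j$, the map $\Phi$ is injective and locally biholomorphic. It is therefore biholomorphic on a neighborhood of that set. This defines a single-valued meromorphic function $t^*=\tau\circ\Phi^{-1}$ on a neighborhood of $E_0$ in $\PP^2$.

If $\ell_j$ is tangent to $S$ at one of the $e_i$, let $\ell(s)$ be the tangent lines at nearby points of $S$, with $s$ an algebraic local coordinate on $S$. These lines are distinct and not concurrent, because the tangency is simple. Otherwise let $\ell(s)$ be the parallel lines $\lambda_j=s$. Projection from a fixed point outside $\ell_j$ carries $E_0,\dots,E_3$ to sets $E_0(s),\dots,E_3(s)$ in $\ell(s)$.

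For small $s$ and $i\ge1$, the total intersection multiplicity of $S$ with $\ell(s)$ in $E_i(s)$ equals its value at $s=0$. That value is $0$, $1$ or $2$. When it is $2$, it is taken up by the point of tangency. Thus each disc $E_i(s)$ contains at most one point of $S$. By compactness, only finitely many of the lines with small $s$ have $E_0(s)$ contained in the polar set of $t^*$, or $E_i(s)$ contained in the zero set of $c_{id_i}$. So neither happens for small $s\ne0$.

For such $s$, the restriction of $t^*$ to $\ell(s)$ is meromorphic near $E_0(s)$. It continues along every path in $E_i(s)\setminus S$. The fundamental group of this set is generated by the boundary circle, along which $t^*$ is single-valued. Hence the continuation is single-valued. It satisfies $\sum_kc_{ik}(t^*)^k=0$, so $c_{id_i}t^*$ is a root of a monic polynomial with bounded coefficients. Therefore $c_{id_i}t^*$ is bounded, and $t^*$ has at most a pole at the puncture, if there is one. The restriction is thus meromorphic on the whole projective line $\ell(s)$, and so it is rational.
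\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:two}]
Choose $j>j_0$ such that $\ell_j$ and $\ell_{j-1}$ are both admissible. Let $\ell(s)$ and $\tilde\ell(\tilde s)$ be the corresponding families of Lemma~\ref{lem:lines}. The spheres $D_j$ and $D_{j-1}$ determine the same branch $t^*$ of $\tau\circ\Phi^{-1}$ at $T(j)$, namely the one given by the origin of chart $j$.

Let $m(s,\tilde s)$ be the point where $\ell(s)$ meets $\tilde\ell(\tilde s)$. It is a holomorphic algebraic function near $(0,0)$, with $m(0,0)=T(j)$. Neither partial derivative vanishes identically, because neither family has a common point in $\CC^2$. The two partial derivatives point along the two lines, which are not parallel. So the Jacobian does not vanish identically.

Choose a small bidisc near $(0,0)$ on which $s\tilde s\ne0$, the map $m(s,\tilde s)$ is biholomorphic onto its image, and $t^*\{m(s,\tilde s)\}$ is holomorphic. By Lemma~\ref{lem:lines}, this function is algebraic in each variable when the other is fixed. By (F6), it is algebraic in $(s,\tilde s)$. The inverse of $m(s,\tilde s)$ is algebraic, so $t^*$ is algebraic over $K$. But $t^*$ is a continuation of $t$, which is transcendental over $K$. This contradiction shows that the model has no closed form.
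\end{proof}

\end{document}
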